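# An Active-Set Newton Method with Polylogarithmic Iteration Count for Randomly Oriented Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Active-set Newton methods are fast once the active indices can be identified. We ask how much work is needed to get that far. We consider complementarity problems for random maximal monotone operators on $\mathbf R^n$ whose law is orthogonally invariant, such as an arbitrary fixed operator written in a uniformly random orthonormal basis. We give a randomized method that solves $O(\log^{70}(nR/(\varepsilon\delta)))$ diagonally shifted systems, which are linear when the operator is affine. Outside an event of probability $\delta$, it attains natural residual at most $\varepsilon$ whenever a solution of norm at most $R$ exists. No conditioning, regularity, uniqueness or strict complementarity is assumed. A similar bound holds for laws invariant only under the orthogonal maps fixing the vector of ones, provided approximate solutions are not sparse. This covers Gaussian linear programs for which the vector of ones is primal and dual feasible, when the ratio of constraints to variables is bounded away from 0 and 1. For randomly rotated positive definite linear complementarity problems, the exact solution is found with probability $1-\delta$ from a number of linear systems polylogarithmic in the dimension, the condition number and $1/\delta$.

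**Key words.** Complementarity problem, active-set identification, Newton method, average-case complexity, linear programming.

**AMS subject classifications.** 90C33, 90C05, 65K05, 68Q87.

## 1 Introduction

The *complementarity problem* for a maximal monotone operator $F$ on $\mathbf R^n$ is to

$$\text{find }(x,s)\in\operatorname{gph}F\ \text{ such that }\ x\ge0,\quad s\ge0,\quad\langle x,s\rangle=0.\tag{1.1}$$

A pair satisfying the last three conditions is *complementary*. A pair $(x,s)\in\operatorname{gph}F$ is an *$\varepsilon$-solution* if $\|\min\{x,s\}\|\le\varepsilon$. Set-valued operators accommodate mixed problems with equality constraints and free multipliers. For example, let $M$ be positive semidefinite, not necessarily symmetric, let $Gx=b$ be consistent, and put

$$F(x)=Mx+q+\operatorname{im}G^T\ \text{ if }Gx=b,\qquad F(x)=\emptyset\ \text{ otherwise}.\tag{1.2}$$

This gives monotone linear complementarity problems (LCPs) and the Karush-Kuhn-Tucker (KKT) systems of linear and convex quadratic programs.

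Our unit of work is a *diagonal system*: given a positive diagonal matrix $\Delta$ and a vector $r$,

$$\text{find }(x,s)\in\operatorname{gph}F\ \text{ such that }\ s+\Delta x=r.\tag{1.3}$$

It has a unique solution [14]. For (1.2) it is the linear system $(M+\Delta)x-G^Ty=r-q$, $Gx=b$, of the kind solved in an interior-point iteration.

Our starting point is the paper of Daryina, Izmailov and Solodov [6]. Using an error bound and the technique of [7], they identify near a solution $(\bar x,\bar s)$ the sets

$$A_+=\{i\mid\bar x_i>0\},\qquad A_0=\{i\mid\bar x_i=\bar s_i=0\},\qquad N=\{i\mid\bar s_i>0\},$$

and then solve a possibly overdetermined system of equations. For an affine problem one step is exact, so the real cost is that of reaching the region where identification works. In a large problem this region is small, since the smallest nonzero component of a typical solution is about $1/n$ times the average one. General bounds for reaching such accuracy grow like a power of $n$ or of a condition number, while observed iteration counts grow very slowly.

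We prove that a polylogarithmic count is possible for *every* monotone operator once its orientation relative to the orthant is random. We are not aware of an earlier $n^{o(1)}$ bound at inverse polynomial accuracy, even for Gaussian linear programs.

The method replaces the three sets of [6] by logarithmically many. The corner $\{x_i,s_i\ge0,\ x_is_i=0\}$ is replaced by a polygon, and an index is classified by the edge on which it lies. As the polygon shrinks to the corner, monotonicity bounds a weighted Euclidean norm of the velocity of the solution. Passing to the maximum norm usually costs a factor $\sqrt n$. We avoid this loss because each edge carries about the same total weight, and because rotations spread the velocity evenly among the indices on one edge.

Section 2 proves a non-asymptotic Gaussian law for solutions, which determines how many indices lie on each edge. Section 3 contains the method and the main result, Theorem 3.1. Section 4 treats Gaussian linear programs and exact identification. Section 5 discusses earlier work and the limits of the result.

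We write $E$ for the identity matrix, $\mathbf 1$ for a vector of ones, and $u^\circ$ for the component of $u$ orthogonal to $\mathbf 1$. Norms without a subscript are Euclidean or spectral. Scalar functions, including $u^\pm=\max\{\pm u,0\}$, act componentwise. The orthogonal group is $\mathcal O$, and $\mathcal O_1$ is its subgroup fixing $\mathbf 1$. The standard normal measure is $\gamma$, and $\varphi_\nu$ is the $N(0,\nu^2)$ density. The letter $C$ denotes absolute constants that may change from line to line.

## 2 A Gaussian Law for Solutions

In the coordinates $z=x-s$, $p=x+s$, the graph of $F$ is $\{z=\Phi(p)\}$, where $\Phi:\mathbf R^n\to\mathbf R^n$ is nonexpansive. Every nonexpansive map arises in this way [14]. Problem (1.1) becomes $z=\Phi(|z|)$. By a random operator we mean one for which $\Phi$ is a Borel random continuous map.

**Definition 2.1** A random operator $F$ is *$\mathcal O$-invariant* (respectively, *$\mathcal O_1$-invariant*) if $x\mapsto UF(U^Tx)$ has the same law as $F$ for every $U\in\mathcal O$ (respectively, $U\in\mathcal O_1$).

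If $F_0$ is any maximal monotone operator and $U$ is Haar distributed on $\mathcal O$, then $U^TF_0(U\,\cdot)$ is $\mathcal O$-invariant. Throughout Sections 2 and 3, $F$ is at least $\mathcal O_1$-invariant.

Fix $R\ge1$ and $\varepsilon,\delta,\beta\in(0,1/2]$, and set

$$\eta=\frac{\varepsilon}{5R},\qquad\alpha=\frac{\delta\eta}{12n},\qquad H=108nR,\qquad\ell=C_0\log\frac{nR}{\varepsilon\delta\beta},\qquad K=\Big\lceil\frac{C_0\ell}{\beta}\Big\rceil .$$

Here $C_0$ is a sufficiently large absolute constant, on which the constants $C$ do not depend. We use freely that $C\ell/\beta\le K$ and $(nRK/(\varepsilon\delta\beta))^C\le e^{\ell/4}$.

Draw $(v,v')\in\mathbf R^{2n}$, independently of $F$, with density $\psi$ proportional to $\exp(-\|\cdot\|/\alpha)$. Put

$$\Phi_0=(1-\eta)\Phi,\qquad\Phi_*(p)=\Phi_0(p+v)+v'.$$

The corresponding operator $F_*$ has the same invariance as $F$. Let $z^*$ be the unique solution of $z=\Phi_*(|z|)$, and let $x^*,s^*$ be its positive and negative parts. Since $\mathbf E\|(v,v')\|=2n\alpha$, with probability at least $1-\delta/4$ we have

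$$\|v\|+\|v'\|\le\eta.\tag{2.1}$$

**Proposition 2.1** *Suppose that (2.1) holds and that (1.1) has a solution of norm at most $R$. Then $\|z^*\|\le3R$, and $(x^*,s^*)$ is within distance $\varepsilon$ of $\operatorname{gph}F$. If $\|z-z^*\|\le\eta$, then the point of $\operatorname{gph}F$ with $x+s=|z|$ is an $\varepsilon$-solution.*

**Proof.** Let $\bar z=\Phi(|\bar z|)$ with $\|\bar z\|\le R$. Then $\|z^*-\bar z\|\le(1-\eta)\|z^*-\bar z\|+\eta R+\eta$, so $\|z^*\|\le3R$. Next,

$$\|z^*-\Phi(|z^*|)\|\le\frac{\|v'-\eta z^*\|}{1-\eta}+\|v\|\le5\eta R=\varepsilon .$$

Finally, the residual in question is at most $\frac12\|z-\Phi(|z|)\|\le\frac12(\varepsilon+2\eta)\le\varepsilon$. ∎

Let $f:\mathbf R\to\mathbf R$ be nonexpansive. The curves $\{x+s=f(x-s)\}$ are exactly the maximal nonincreasing curves in the plane, so this class is preserved by positive scalings of the axes. There is a unique point of $\operatorname{gph}F_*$ with every $(x_i,s_i)$ on the curve. It is given by the solution $z_f$ of $z=\Phi_*(f(z))$. We show that, up to a polynomial factor, its law is dominated by a mixture of product laws, whatever the operator.

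**Theorem 2.1** *Let $n\ge4$. There is a set $\mathcal G$ of at most $(nH/\alpha)^C$ triples $(\kappa,c,\nu)$, with $|\kappa|<1$ and $\nu\ge\alpha/(2\sqrt n)$, with the following property. For every nonexpansive $f$, the vector $z_f$ has a density, and at almost every $z$ with $\|z\|,\|f(z)\|\le H$ this density is at most*

$$(nH/\alpha)^C\sum_{(\kappa,c,\nu)\in\mathcal G}\ \prod_{i=1}^n\varphi_\nu\big(z_i-\kappa f(z_i)-c\big)\big(1-\kappa f'(z_i)\big).\tag{2.2}$$

**Proof.** *Step 1: a formula for the density.* For symmetric $D$ with $\|D\|\le1$, define

$$\lambda(p,z;D)=\mathbf E\int_{\mathbf R^n}\psi\big(y-p,\,z-\Phi_0(y)\big)\det\big(E-\Phi_0'(y)D\big)\,dy .$$

The determinant is positive because $\|\Phi_0'\|<1$. For fixed $\Phi_0$, the map

$$(z,y)\mapsto(v,v')=\big(y-f(z),\,z-\Phi_0(y)\big)$$

is a Lipschitz bijection of $\mathbf R^{2n}$ with absolute Jacobian $\det(E-\Phi_0'(y)\operatorname{diag}f'(z))$. By the area formula, $z_f$ has density $\lambda(f(z),z;\operatorname{diag}f'(z))$. This remains true if each coordinate has its own function $f$.

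For a subspace $W$, let $D_W$ equal $E$ on $W$ and $-E$ on $W^\perp$. Write $D_B$ when $W$ is the coordinate subspace indexed by $B\subset\{1,\dots,n\}$. Multilinearity of the determinant gives

$$\lambda(p,z;\operatorname{diag}d)=\sum_B\lambda(p,z;D_B)\prod_{i\in B}\frac{1+d_i}2\prod_{i\notin B}\frac{1-d_i}2 .\tag{2.3}$$

Put $t_k(p,z)=\sum_{|B|=k}\lambda(p,z;D_B)$. Apply the density formula to $f(z)=az+r$, where $|a|<1$ and $r\in\mathbf R^n$. A density integrates to one, so

$$\Big(\frac{1+a}2\Big)^k\Big(\frac{1-a}2\Big)^{n-k}\int t_k(az'+r,z')\,dz'\le1.\tag{2.4}$$

By the choice of $\psi$, the function $\log t_k$ is Lipschitz with constant $1/\alpha$.

*Step 2: no single $B$ dominates $t_k$.* Let $\|J\|<1$ and $Q=(E+J)^{-1}(E-J)$. Let $W$ have an orthonormal basis $w_1,\dots,w_k$, and put $w=w_1\wedge\dots\wedge w_k$. With $\Pi$ the orthogonal projector onto $W$, we have $E-JD_W=(E+J)(E-\Pi+Q\Pi)$. Hence

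$$\det(E-JD_W)=\det(E+J)\,\langle w,(\Lambda^kQ)w\rangle .$$

Integrating the symmetric part of $\det(E+J)\Lambda^kQ$ as in the definition of $\lambda$ gives a symmetric operator $T(p,z)$ on $\Lambda^k\mathbf R^n$ such that

$$\lambda(p,z;D_W)=\langle w,T(p,z)w\rangle,\qquad\operatorname{tr}T(p,z)=t_k(p,z).$$

By invariance, $T(Up,Uz)=(\Lambda^kU)T(p,z)(\Lambda^kU)^T$ for $U\in\mathcal O_1$. In particular, $t_k(Up,Uz)=t_k(p,z)$.

Choose a three-dimensional subspace $V$ containing $\mathbf 1,p,z$, and an orthonormal basis of $V^\perp$. For a subset $S$ of this basis, let $w_S$ be its wedge product. Then

$$\Lambda^k\mathbf R^n=\bigoplus_S(\Lambda^{k-|S|}V)\wedge w_S .$$

The operator $T=T(p,z)$ commutes with the action of signed permutations of the basis of $V^\perp$. It is therefore block diagonal, and blocks with equal $|S|$ have equal spectra. Every element of $\Lambda^jV$ is decomposable, so each block is positive semidefinite.

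Each eigenvalue of $T$ thus has multiplicity at least some nonzero $\binom{n-3}{k-j}$ with $0\le j\le3$. Such a number is at least $n^{-3}\binom nk$. Consequently,

$$\lambda(p,z;D_B)\le\|T\|\le n^3\binom nk^{-1}t_k(p,z)\qquad\text{if }|B|=k.\tag{2.5}$$

*Step 3: a pointwise bound.* Let $\|p\|,\|z\|\le H$. We claim that

$$\binom nk^{-1}t_k(p,z)\le Cn(H/\alpha)^3(1-\kappa)^k(1+\kappa)^{n-k}\prod_i\varphi_\nu(z_i-\kappa p_i-c)\tag{2.6}$$

for some parameters satisfying

$$1-\kappa^2\ge\frac{\alpha}{2H(n+2)},\qquad|c|\le4H,\qquad\frac{\alpha}{2\sqrt n}\le\nu\le4H.\tag{2.7}$$

Raise to $\alpha/2$ any smaller singular value of the $n\times2$ matrix $[p^\circ\ z^\circ]$, keeping the means of $p$ and $z$. This moves $(p,z)$ by at most $\alpha$, so it changes $t_k$ by a factor of at most $e$. It does not decrease $\|z-\kappa p-c\mathbf 1\|$ for any $\kappa,c$. We may thus assume that both singular values are at least $\alpha/2$ and that $\|p\|,\|z\|\le2H$.

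Define $b$ by $(1-b)/2=(k+1)/(n+2)$. For $a\in[-1,1]$, put $\kappa=(a+b)/(1+ab)$. The product $\langle z^\circ-\kappa p^\circ,\,p^\circ-az^\circ\rangle$ is positive at $a=-1$ and negative at $a=1$. Fix a zero $a\in(-1,1)$, and put $r=p-az$.

Let $\varsigma$ be the distance from $z$ to the plane $Y=\operatorname{span}\{\mathbf 1,r\}$. Since $z-\kappa p=(1-\kappa a)z-\kappa r$ and $(z-\kappa p)^\circ\perp Y$,

$$\|(z-\kappa p)^\circ\|=(1-\kappa a)\varsigma .$$

Denote this number by $\sqrt n\,\nu$, and let $c$ be the mean of $z-\kappa p$. We have $\sqrt n\,\nu\ge\alpha/2$ and $\varsigma\le2H$. Moreover,

$$1-\kappa a=\frac{1-a^2}{1+ab},\qquad1-\kappa^2=(1-\kappa a)\frac{1-b^2}{1+ab}\ge(1-\kappa a)(1-|b|).$$

Thus (2.7) holds.

The integrand in (2.4) is invariant under orthogonal maps fixing $Y$ pointwise. Consider those $z'$ whose projection onto $Y$ is within $\alpha$ of that of $z$, and whose distance to $Y$ lies in $[\varsigma,\varsigma+\alpha]$. On this set the integrand is at least $e^{-2}t_k(p,z)$. By Stirling's formula, the volume of the set is at least

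$$\pi\alpha^3\,\frac{2\pi^{n/2-1}}{\Gamma(n/2-1)}\,\varsigma^{n-3}\ge\frac{(\alpha/H)^3}{C}\Big(\frac{2\pi e\varsigma^2}n\Big)^{n/2}=\frac{(\alpha/H)^3}{C(1-\kappa a)^n\prod_i\varphi_\nu(z_i-\kappa p_i-c)} .$$

Insert this in (2.4), and use the identities

$$(1-\kappa)(1+a)=(1-\kappa a)(1-b),\qquad(1+\kappa)(1-a)=(1-\kappa a)(1+b).$$

Then (2.6) follows from

$$\binom nk\Big(\frac{1-b}2\Big)^k\Big(\frac{1+b}2\Big)^{n-k}\ge\frac1{n+1},$$

which holds because $k$ is a mode of this binomial distribution.

*Step 4: summation.* On the box (2.7), the logarithm of the right-hand side of (2.6) is $(nH/\alpha)^C$-Lipschitz in $(\kappa,c,\nu)$. At the cost of a factor $e$, we may take the parameters from a fixed grid $\mathcal G$ of the stated size. Now combine (2.3), (2.5) and (2.6). For each of the $n+1$ values of $k$,

$$(1-\kappa)^k(1+\kappa)^{n-k}\sum_{|B|=k}\prod_{i\in B}\frac{1+d_i}2\prod_{i\notin B}\frac{1-d_i}2\le\prod_i(1-\kappa d_i).$$

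With $d_i=f'(z_i)$, this gives (2.2). ∎

**Definition 2.2** A pair $(x,s)$ is *typical* if there are $a,b>0$ and $c\in\mathbf R$ such that $g=ax-bs-c\mathbf 1$ satisfies $\|g\|_\infty\le\ell$ and, for every interval $I$,

$$\tfrac12n\gamma(I)-2\ell\le|\{i\mid g_i\in I\}|\le2n\gamma(I)+2\ell .$$

Multiplying $x$ and $s$ by positive scalars does not affect this property.

**Corollary 2.1** *Let $n\ge4$, fix $f$, and let $(x,s)\in\operatorname{gph}F_*$ correspond to $z_f$. Outside an event of probability $e^{-\ell/2}$, either $\|x\|+\|s\|>H$, or $(x,s)$ is typical with $a,b\le4\sqrt n/\alpha$.*

**Proof.** Each product in (2.2) is a probability density under which $g=((1-\kappa)x-(1+\kappa)s-c\mathbf 1)/\nu$ is standard normal.

Divide $\mathbf R$ into $n$ intervals of equal $\gamma$-measure. By Chernoff's bound, a binomial variable with mean $m$ lies in $[m/2-\ell,\,2m+\ell]$ with probability at least $1-2e^{-\ell}$. Apply this to all unions of consecutive intervals, and use the Gaussian tail bound. The conditions of Definition 2.2 then fail with probability at most $4n^2e^{-\ell}$ under each product law. Theorem 2.1 completes the proof. ∎

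**Proposition 2.2** *Let $n\ge K$, and let $(x^*,s^*)$ be typical with $a,b\le4\sqrt n/\alpha$. Suppose that each of $x^*,s^*$ has at least $\beta n$ positive components. Then $X=\|x^*\|_\infty\ge\beta\alpha/(8\sqrt n)$, and at least $\beta n/2$ components of $x^*$ exceed $\beta X/(8\ell)$. The same holds for $s^*$.*

**Proof.** At most $nat+2\ell$ components of $x^*$ lie in $(0,t]$. Taking $t=X$ gives $aX\ge\beta/2$. An index with $x_i^*=0$ shows that $c\le\ell$, and hence $aX\le2\ell$. Now take $t=\beta X/(8\ell)$. ∎

## 3 An Active-Set Newton Method with Dyadic Levels

Put $\rho=K^3$ and $h(t)=t^2(t+1/n)$. For a threshold $\theta\in[e^{-\ell},1]$, let $\mu=h(\theta)$. We use $\tau=\log\mu$ as time; it ranges over an interval of length at most $3\ell$. Let $[t]$ be the least integer power of 2 that is at least $|t|$, with $[0]=0$. Define

$$\sigma(t)=\begin{cases}\dfrac{\mu}{2h(\max\{\theta,[t]\})},&|t|\le1,\\[2mm] \dfrac{\mu}{4\rho^2},&|t|>1,\end{cases}\qquad\omega(t)=\int_{|t|}^1\sigma(u)\,du,\qquad d(t)=\min\{1,\max\{|t|,\theta\}\}.$$

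The polygon $\Gamma_\tau$ is parametrized by

$$x(t)=t^++\omega(t),\qquad s(t)=t^-+\omega(t),\qquad t\in\mathbf R .$$

It corresponds to $f_\tau(t)=|t|+2\omega(t)$. For $\max\{\theta,1/n\}\ll t\ll1$ it behaves like $s=\mu/x^2$. The purpose of this exponent is as follows. About $nt$ indices will lie on the edge at scale $t$, each with $x_is_i$ of order $\mu/t$, so all these edges have comparable total weight.

The function $\sigma$ is nonincreasing in $|t|$ and is at most $1/2$. For $u\ge d$ we have $(u/d)^2\le h(u)/h(d)\le(u/d)^3$. Hence, with $d=d(t)$,

$$\frac{\mu}{16\rho^2h(d)}\le\sigma(t)\le\frac{\mu}{2h(d)}\quad\text{for all }t,\tag{3.1}$$

$$\sigma(t)\ge\frac{\mu}{16h(d)},\qquad0\le\omega(t)\le\frac{\mu d}{h(d)}\le\theta\quad\text{for }|t|\le1.\tag{3.2}$$

Also $0\le\partial_\tau\sigma\le\sigma$, and so $|\partial_\tau\omega|\le|\omega|$.

When $\theta$ is not a power of 2, the *breakpoints* $\pm2^{-j}$ with $\theta/2<2^{-j}\le1$ divide $\mathbf R$ into open *pieces* on which $f_\tau$ is affine. For a piece $I$, put $d_I=\sup_Id$. Then $d\ge d_I/2$ on $I$, and $I\cap[-2,2]$ has length at least $d_I/2$.

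**Algorithm 3.1** Draw $(v,v')$. For each pair $\xi,\xi'$ of powers of 2 in $[\beta\alpha/(8\sqrt n),\,6R]$, define $\tilde F$ by

$$\operatorname{gph}\tilde F=\{(\rho x/\xi,\ \rho s/\xi')\mid(x,s)\in\operatorname{gph}F_*\}.$$

Set $y=0$. Let $\tau$ decrease from $\log h(1)$ to $\log h(e^{-\ell})$ in steps of $K^{-50}/100$, the last possibly shorter. At each of these times do the following.

1. Let $J_i=[y_i-d(y_i)/4,\ y_i+d(y_i)/4]$, except that $J_i=\mathbf R$ at the first time. Let $\Delta_i$ be a one-sided value of $-ds/dx$ on $\Gamma_\tau$ at the parameter $y_i$. Let $s=-\phi_i(x)$ describe the arc of $\Gamma_\tau$ over $J_i$, and continue $\phi_i$ with slope $\Delta_i$ beyond this arc.
2. Starting from $x=x(y)$, repeat $K^{15}$ times: find $(x',s')\in\operatorname{gph}\tilde F$ with
$$s'+\phi(x)+K^7\Delta(x'-x)=0,\tag{3.3}$$
and replace $x$ by $x'$.
3. Set $y=x+\phi(x)$.

After the last time, compute the point of $\operatorname{gph}F$ with $x+s=(\xi y^++\xi'y^-)/\rho$. Among the points obtained for all $\xi,\xi'$, return one with the least residual.

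Step (3.3) is a damped Newton step with a frozen diagonal. The change of variables from $\tilde F$ back to $F$ acts on each plane $(x_i,s_i)$ separately, and it takes lines of negative slope to lines of negative slope. Thus (3.3) is one diagonal system (1.3) for $F$. There are at most $\ell^2$ pairs $\xi,\xi'$, so the algorithm solves at most $K^{70}$ diagonal systems.

We now fix $\xi,\xi'$. Let $(x(z(\tau)),s(z(\tau)))$ be the point of $\operatorname{gph}\tilde F$ determined by $\Gamma_\tau$. Since $f_\tau$ is a strict contraction, locally uniformly in $\tau$, the path $z(\tau)$ is Lipschitz. Write $d_i,\sigma_i,\omega_i$ for the values at $z_i(\tau)$, and put

$$S(\tau)=\sum_i\frac1{d_i+1/n}\le n^2,\qquad V(\tau)=\max_i\frac{|\dot z_i|}{d_i},\qquad A_I=\{i\mid z_i(\tau)\in I\}.$$

The sets $A_I$ take the place of $A_+,A_0,N$. Our aim is to bound the speed $V$. Let $(\tilde x,\tilde s)=(\rho x^*/\xi,\,\rho s^*/\xi')$. Correctly chosen scales will have the following two properties:

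$$\|\tilde x\|_\infty\le\rho,\qquad\|\tilde s\|_\infty\le\rho,\tag{3.4}$$

$$\text{each of }\tilde x,\tilde s\text{ has at least }\beta n/2\text{ components that are at least }K^2.\tag{3.5}$$

**Proposition 3.1** *Under (3.4), for every $\tau$,*

$$\frac18\Big(\sum_{z_i\le1/2}\tilde x_i+\sum_{z_i\ge-1/2}\tilde s_i\Big)+\frac{\|z\|^2}{16\rho^2}\le4S.\tag{3.6}$$

*If $\dot z(\tau)$ exists, $\theta$ is not a power of 2, and no $z_i$ is a breakpoint, then*

$$\sum_i\frac{\dot z_i^2}{h(d_i)}\le C\rho^2S,\qquad\text{and hence}\qquad V\le C\rho n.\tag{3.7}$$

**Proof.** By monotonicity, the numbers

$$m_i=(x_i-\tilde x_i)(s_i-\tilde s_i)=x_is_i-\tilde x_is_i-\tilde s_ix_i$$

have a nonnegative sum. If $|z_i|\le1$, then $x_i,s_i\ge0$, and (3.2) gives $x_is_i\le2\mu/(d_i+1/n)$. If also $z_i\le1/2$, then $s_i\ge\omega(1/2)\ge\mu/8$. The symmetric statement holds for $x_i$.

If $|z_i|>1$, then $\omega_i=-\sigma_i(|z_i|-1)$ and $|z_i|+\omega_i\ge|z_i|/2$. Therefore

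$$m_i+\tilde x_iz_i^-+\tilde s_iz_i^+\le-\sigma_i(|z_i|-1)\Big(\frac{|z_i|}2-\rho\Big)\le\mu-\frac{\mu z_i^2}{16\rho^2}.$$

Sum over $i$, and use $\mu\le2$ and $d_i+1/n\le2$. This gives (3.6).

Next let $p=f_\tau(z)$. Monotonicity gives $\|\dot z\|\le\|\dot p\|$, where $\dot p_i=f_\tau'(z_i)\dot z_i+2\partial_\tau\omega(z_i)$. Since $1-f_\tau'(z_i)^2\ge2\sigma_i$,

$$\sum_i\sigma_i\dot z_i^2\le2\sum_i|\omega_i\dot z_i|+2\sum_i\omega_i^2\le\frac12\sum_i\sigma_i\dot z_i^2+3\sum_i\frac{\omega_i^2}{\sigma_i}.$$

By (3.2) and (3.6), the last sum is at most $16\mu S+\mu\|z\|^2/(4\rho^2)\le C\mu S$. Now apply (3.1) and $h(d_i)\le2d_i^2$. ∎

In particular, (3.4) implies $\|z\|\le8\rho n$. Since $|x(t)|,|s(t)|\le|t|+1$, the corresponding point of $\operatorname{gph}F_*$ satisfies $\|x\|+\|s\|\le H$.

**Proposition 3.2** *Fix $\xi,\xi'$ and a time at which $\theta$ is not a power of 2. Almost surely no $z_i$ is a breakpoint. Outside an event of probability $2ne^{-\ell}$, the following holds whenever $\dot z$ exists. For every piece $I$ with $A_I\neq\emptyset$, the component $w$ of $\dot z_{A_I}$ orthogonal to $\mathbf 1$ and $z_{A_I}$ satisfies*

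$$\|w\|_\infty\le\ell\,|A_I|^{-1/2}\|w\|.\tag{3.8}$$

**Proof.** The first assertion follows from the existence of a density, shown in Step 1 of Theorem 2.1.

Fix an assignment $\pi$ of indices to pieces. For each index, replace $\Gamma_\tau$ by the line containing its assigned edge. Let $z^\pi(\cdot)$ be the resulting path near the given time. The path $z$ has assignment $\pi$ exactly when $z^\pi(\tau)$ lies in the corresponding open box. In that case $z=z^\pi$ near $\tau$.

Let $\mathcal H\subset\mathcal O_1$ consist of the orthogonal maps that act separately on each class of $\pi$ and fix its vector of ones. All indices in a class use the same line. Conjugating $\tilde F$ by $U\in\mathcal H$ therefore replaces $z^\pi(\cdot)$ by $Uz^\pi(\cdot)$. So the law of $(z^\pi,\dot z^\pi)$, restricted to the event that the derivative exists, is $\mathcal H$-invariant.

It follows that, conditionally on $z^\pi(\tau)$ and $\|w\|$, the vector $w$ of a class of size $k$ is uniform on a sphere in a subspace of dimension at least $k-2$. If $k\le\ell^2$, then (3.8) is trivial. Otherwise the standard spherical cap estimate shows that a given coordinate violates (3.8) with probability at most $2e^{-(k-2)\ell^2/(2k)}\le2e^{-\ell}$. Hence the probability that the assignment is $\pi$ and (3.8) fails is at most $2ne^{-\ell}$ times the probability of $\pi$. Sum over $\pi$. ∎

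Call a time *good* if $\dot z$ exists, $\theta$ is not a power of 2, no $z_i$ is a breakpoint, (3.8) holds for all pieces, and $(x(z),s(z))$ is typical.

**Proposition 3.3** *Let $n\ge K$, and assume (3.4) and (3.5). At a good time with $S\le2n\ell^2$, we have $S\le n\ell^2$ and $V\le K^{50}$.*

**Proof.** By (3.6), at most $32S/K^2$ indices have both $\tilde x_i\ge K^2$ and $z_i\le1/2$. At most $64S/K^2$ indices have $|z_i|>K^4$. Hence at least $\beta n/4$ of the $z_i$ lie in $(1/2,K^4]$. Likewise, at least $\beta n/4$ lie in $[-K^4,-1/2)$.

Take $a,b,c$ from Definition 2.2 and put $\zeta(t)=ax(t)-bs(t)-c$. This function is increasing, and $\zeta(t)-\zeta(-t)=(a+b)t$. For $t>0$ we have $\zeta'=a(1-\sigma)+b\sigma$; for $t<0$ the roles of $a$ and $b$ are exchanged.

By typicality, the images under $\zeta$ of the two intervals above have $\gamma$-measure at least $\beta/16$. With $u=\sqrt{2\log(16/\beta)}\le\ell$, this gives $-u\le\zeta(-1/2)<\zeta(1/2)\le u$. Thus

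$$a+b\le4u,\qquad|\zeta|\le7u\ \text{ on }[-2,2].$$

It follows that $|\{i:|z_i|\le t\}|\le4\ell(nt+1)$ for all $t>0$. Summing over dyadic values of $t$ between $1/n$ and 2 gives $S\le C\ell n\log n\le n\ell^2$.

For $t>1/2$ and $t'>0$ we have $\sigma(t)\le2\rho^2\sigma(t')$, and so $\zeta'(t)\le2\rho^2\zeta'(t')$. Since $\zeta(K^4)-\zeta(1/2)\ge\beta/16$, we get $\zeta'\ge K^{-11}$ almost everywhere on $(0,\infty)$. The same holds on $(-\infty,0)$. The normal density is at least $K^{-50}$ on $[-7u,7u]$. Typicality therefore gives

$$\|z\|_\infty\le K^{12},\qquad|\{i\mid z_i\in I'\}|\ge nK^{-62}\operatorname{length}(I')-2\ell\tag{3.9}$$

for every interval $I'\subset[-2,2]$.

Fix a piece $I$. By (3.7),

$$\|\dot z_{A_I}\|^2\le K^8d_I^2\,(nd_I+1).\tag{3.10}$$

If $nd_I\le K^{65}$, this already gives $\|\dot z_{A_I}\|_\infty\le K^{37}d_I$.

Otherwise take a subinterval of $I\cap[-2,2]$ of length $d_I/2$. By (3.9), each of its two outer thirds contains at least $m=nd_IK^{-63}$ of the $z_i$. Hence

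$$|A_I|\ge m,\qquad\|z_{A_I}^\circ\|\ge\sqrt m\,d_I/12,\qquad\|z_{A_I}^\circ\|_\infty\le2K^{12}d_I .$$

Decompose $\dot z_{A_I}$ orthogonally along $\mathbf 1$, $z_{A_I}^\circ$ and $w$. By (3.8) and (3.10),

$$\|\dot z_{A_I}\|_\infty\le\frac{1+24K^{12}+\ell}{\sqrt m}\,\|\dot z_{A_I}\|\le K^{49}d_I .$$

Since $d_i\ge d_I/2$ on $A_I$, the bound on $V$ follows. ∎

**Definition 3.1** Given $R$ and $\varepsilon$, problem (1.1) is *$\beta$-dense* if every complementary pair $(x,s)$ of norm at most $3R$ within distance $\varepsilon$ of $\operatorname{gph}F$ has at least $\beta n$ positive components in $x$ and at least $\beta n$ in $s$.

We can now state the main result. Probabilities refer to both $F$ and $(v,v')$.

**Theorem 3.1** *Let $F$ be a random maximal monotone operator on $\mathbf R^n$, let $R\ge1$, and let $\varepsilon,\delta\in(0,1/2]$.*

*(a) Suppose that $F$ is $\mathcal O$-invariant, and take $\beta=1/4$. Then Algorithm 3.1 solves $O(\log^{70}(nR/(\varepsilon\delta)))$ diagonal systems. Outside an event of probability $\delta$, it returns an $\varepsilon$-solution whenever (1.1) has a solution of norm at most $R$.*

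*(b) Suppose that $F$ is $\mathcal O_1$-invariant, and let $\beta\in(0,1/2]$. Then Algorithm 3.1 solves $O(\beta^{-70}\log^{70}(nR/(\varepsilon\delta\beta)))$ diagonal systems. Outside an event of probability $\delta$, it returns an $\varepsilon$-solution whenever (1.1) has a solution of norm at most $R$ and is $\beta$-dense.*

*The implied constants are absolute.*

**Proof.** *Exceptional events.* Exclude the failure of (2.1). By Proposition 3.2 and Fubini's theorem, the differentiability and breakpoint conditions of Proposition 3.1 hold almost surely at almost all times.

If $n\ge K$, exclude also the event of Corollary 2.1 for $f=|\cdot|$. Further, for given scales, consider the times that are not good although the corresponding point of $\operatorname{gph}F_*$ has $\|x\|+\|s\|\le H$. By Corollary 2.1 and Proposition 3.2, their expected measure is at most $6\ell e^{-\ell/2}$. Exclude the event that this measure exceeds $e^{-\ell/4}$ for some pair of scales. Its probability is at most $6\ell^3e^{-\ell/4}$.

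In case (a) we need one more observation. For a diagonal sign matrix $D$, let $z^D$ solve $z=\Phi_*(Dz)$. This vector has a density, and its law is invariant under sign changes. The signs of $z^*$ are given by $D$ exactly when those of $z^D$ are, which has probability $2^{-n}$. So the signs of $z^*$ are independent and uniform. If $n\ge K$, exclude the event that one sign occurs fewer than $n/4$ times. Its probability is at most $2e^{-n/8}$.

The excluded events have total probability at most $\delta$. We work outside them and assume the stated conditions on (1.1). Then $\|z^*\|\le3R$ by Proposition 2.1.

*The speed bound.* If $n<K$, take $\xi,\xi'\in[3R,6R]$. Then (3.4) holds, and $V\le K^5$ almost everywhere by (3.7).

Let $n\ge K$. Each of $x^*,s^*$ has at least $\beta n$ positive components; in case (b) this follows from Proposition 2.1. By Proposition 2.2, the algorithm tries scales with

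$$\|x^*\|_\infty\le\xi<2\|x^*\|_\infty,\qquad\|s^*\|_\infty\le\xi'<2\|s^*\|_\infty,$$

and these satisfy (3.4) and (3.5). For these scales, the times that are not good have measure at most $e^{-\ell/4}$.

Almost everywhere we have

$$\Big|\frac{d}{d\tau}\log d_i\Big|\le V+\frac12 .\tag{3.11}$$

Thus $\log S$ is $C\rho n$-Lipschitz, by (3.7). Initially $S\le n$. To reach $2n\ell^2$, the function $S$ would have to spend time at least $1/(C\rho n)>e^{-\ell/4}$ in $(n\ell^2,2n\ell^2]$. By Proposition 3.3, none of those times is good. Hence $S\le2n\ell^2$ throughout, and $V\le K^{50}$ at every good time.

For every $n$ we have therefore found scales such that, over each time step,

$$\int V\,d\tau\le\frac1{100}+C\rho n\,e^{-\ell/4}\le\frac1{50}.\tag{3.12}$$

*Tracking the path.* We show by induction that $\|y-z(\tau)\|\le e^{-2\ell}$ after each time has been processed.

By (3.11) and (3.12), over one step $z_i$ moves by at most $0.03\,d_i$, with $d_i$ evaluated at the new time. So the old $y_i$ is within $0.04\,d_i$ of the new $z_i$. Since $d$ is nonexpansive, $z_i\in J_i$. At the first time this inclusion is trivial. Thus $x(z)$ is a fixed point of (3.3).

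If $J_i$ is bounded and contains 0, then $J_i\subset[-\theta/2,\theta/2]$ and $\phi_i$ has slope 1. In all other cases, including the first time, (3.1) shows that the slopes of $\phi_i$ lie in $[K^{-7}\Delta_i,K^7\Delta_i]$.

The map $x\mapsto x-(K^7\Delta)^{-1}\phi(x)$ is thus separable, with slopes in $[0,1-K^{-14}]$. The resolvent $(E+(K^7\Delta)^{-1}\tilde F)^{-1}$ is nonexpansive in the norm $\|\Delta^{1/2}\cdot\|$. Hence (3.3) contracts in that norm by the factor $1-K^{-14}$.

All slopes lie in $[e^{-4\ell},e^{4\ell}]$, and the initial Euclidean error is at most $8\rho n$. After $K^{15}$ iterations, $\|y-z\|\le e^{-K+9\ell}\le e^{-2\ell}$. This completes the induction.

*The output.* At the last time, (3.2) and $\|z\|\le8\rho n$ give $\|\omega(z)\|\le2ne^{-\ell}$. So $(y^+,y^-)$ is within $Cne^{-\ell}$ of $\operatorname{gph}\tilde F$. For $\hat z=(\xi y^+-\xi'y^-)/\rho$, it follows that $\|\hat z-\Phi_*(|\hat z|)\|\le CRne^{-\ell}$. Since $\Phi_*$ is a $(1-\eta)$-contraction,

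$$\|\hat z-z^*\|\le CRne^{-\ell}/\eta\le\eta .$$

By Proposition 2.1, this run produces an $\varepsilon$-solution. ∎

## 4 Karush-Kuhn-Tucker Systems and Exact Identification

We first consider a linear program from the family of models introduced by Todd [19]:

$$\text{minimize }\langle\mathbf 1,x\rangle\quad\text{subject to }Gx=G\mathbf 1,\quad x\ge0,\tag{4.1}$$

where $G$ is an $m\times n$ matrix with independent standard normal entries.

**Theorem 4.1** *Let $2\beta n\le m\le(1-2\beta)n$ with $\beta>0$, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta-4e^{-n/2}$, a primal-dual feasible pair for (4.1) with duality gap at most $\varepsilon$ is obtained from at most $(\beta^{-1}\log(n/(\varepsilon\delta)))^C$ linear systems of the form (1.3).*

**Proof.** The KKT system is (1.1) with

$$\operatorname{gph}F=(\mathbf 1+\ker G)\times(\mathbf 1+\operatorname{im}G^T),$$

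and this operator is $\mathcal O_1$-invariant. On the graph,

$$\langle\mathbf 1,x+s\rangle=n+\langle x,s\rangle.\tag{4.2}$$

The program and its dual are feasible. So a solution exists, and by (4.2) its norm is at most $R=n$. We use Theorem 3.1(b) with accuracy $\varepsilon'=\frac14\min\{\varepsilon/n,\,8^{-1/\beta}\}$, and we check $\beta$-density.

We have $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On that event, suppose that $x$ is within $\varepsilon'$ of $\mathbf 1+\ker G$ and has support $B$ with $|B|<\beta n$. Then the sum of the columns outside $B$ is within $3\varepsilon'\sqrt n$ of the span of the columns in $B$.

For fixed $B$, this distance is $\sqrt{n-|B|}$ times the norm of a standard normal vector of dimension $m-|B|\ge\beta n$. It is that small with probability at most $(4\varepsilon')^{\beta n}\le8^{-n}$. There are at most $2^n$ sets $B$. The same argument applies to $s$, because $\operatorname{im}G^T$ is distributed as the kernel of an $(n-m)\times n$ Gaussian matrix. Thus $\beta$-density fails with probability at most $4e^{-n/2}$.

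Given an $\varepsilon'$-solution, add $\varepsilon'\mathbf 1$ to both vectors and divide by $1+\varepsilon'$. The new pair is nonnegative, lies on the graph, and has $\min\{x_i,s_i\}\le2\varepsilon'$. By (4.2), $\langle x,s\rangle\le2\varepsilon'(n+\langle x,s\rangle)$. Hence $\langle x,s\rangle\le4n\varepsilon'\le\varepsilon$. ∎

We now return to identification. Let $F(x)=Mx+q$, and let $(\bar x,\bar s)$ be a solution. Suppose that, for some $L\ge1$, its nonzero components lie in $[1/L,L]$ and

$$\|(x,s)-(\bar x,\bar s)\|\le L\|\min\{x,s\}\|\quad\text{for every }1\text{-solution }(x,s).\tag{4.3}$$

Take an $\varepsilon$-solution with $\varepsilon=1/(3L^2)$. Comparing its components with $1/(2L)$ identifies $A_+$, $A_0$ and $N$. The step of [6] then solves

$$(Mx+q)_{A_+\cup A_0}=0,\qquad x_{A_0\cup N}=0.\tag{4.4}$$

This system has the unique solution $\bar x$. Otherwise it would produce further solutions of (1.1) near $\bar x$, contrary to (4.3). So, under the hypotheses of Theorem 3.1, the exact solution costs a number of linear systems that depends on $n$ and $L$ only polylogarithmically. For positive definite problems, $L$ can be bounded in advance.

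**Theorem 4.2** *Let $\|M_0\|=\|q_0\|=1$, and suppose that $\langle u,M_0u\rangle\ge\|u\|^2/\kappa$ for all $u$, with $\kappa$ given. Let $U$ be Haar distributed on $\mathcal O$, and put $M=U^TM_0U$ and $q=U^Tq_0$. For $\delta\in(0,1/2]$, with probability at least $1-\delta$, the index sets and the exact solution of the LCP are obtained from $O(\log^{70}(n\kappa/\delta))$ linear systems.*

**Proof.** The solution is unique, and its components are at most $\kappa+1$. The standard error bound for strongly monotone problems [8, Theorem 2.3.3] gives (4.3) for any $L\ge4\kappa$. It remains to bound the nonzero components from below.

For a fixed index set $B$, let $(x^B,s^B)$ be the point of the graph with $s^B_B=0$ and $x^B_{B^c}=0$. Put $z^B=x^B-s^B$. Then

$$\|x^B\|\ge\|q_B\|,\qquad\kappa\|s^B\|\ge\|(M^{-1}q)_{B^c}\|.$$

The vectors $q$ and $M^{-1}q$ have orthogonally invariant laws and norms at least 1. The vectors $x^B_B$ and $s^B_{B^c}$ also have orthogonally invariant laws, in their own spaces. A coordinate of a uniform unit vector in dimension at most $n$ has modulus at most $t<1$ with probability at most $t\sqrt n$. Therefore

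$$\mathbf P\big(\min_i|z_i^B|<t^2/\kappa\big)\le(n+2)t\sqrt n .$$

By invariance under sign changes, the signs of $z^B$ are uniform and independent of $|z^B|$. The set $B$ gives the solution for exactly one of the $2^n$ sign patterns. Summing over $B$ shows that the same probability bound holds for $\bar x-\bar s$.

Choose $t$ so that this bound equals $\delta/2$, and put $L=\kappa/t^2$. Apply Theorem 3.1(a) with $R=2\kappa+1$, accuracy $1/(3L^2)$ and failure probability $\delta/2$. Then solve (4.4). ∎

## 5 Comparison with Other Newton-Type Methods

The results of [6] and those above concern different stages of a computation. The former are local and deterministic, and they need no monotonicity. Ours need monotonicity and an invariant law, but they bound the cost of reaching the local stage without a starting point. This stage can be expensive for the usual primal-dual active-set method; see [16] for the growth of its iteration count under mesh refinement.

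For monotone LCPs, the classical interior-point bound is $O(\sqrt n\log(1/\varepsilon))$ linear systems from a centered start [10]. For linear programs, $\sqrt n$ can be replaced by the square root of the rank, up to logarithms [11]. This is still a power of $n$ in (4.1). The recent analysis in [12] addresses the dependence of Newton steps on the handicap of an LCP. These are worst-case results, and we do not improve them in the worst case.

In random models, pivoting methods have quadratic expected bounds [1, 18]. An expected $O(n\log n)$ interior-point bound is known for a degenerate member of Todd's family [3]. The closest precedent for Proposition 3.2 is the heuristic of Mizuno, Todd and Ye [15]. They anticipate much smaller iteration counts by treating the scaled subspace as uniformly random at every iteration. That assumption is not derived from a distribution on the data. In our method, the straight edges of $\Gamma_\tau$ provide an exact symmetry within each set $A_I$.

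Several other ingredients have precedents. Smoothing the complementarity corner is classical [4]. Newton steps controlled in the maximum norm are used in [5]. Gaussian descriptions of solutions as $n\to\infty$ are known from approximate message passing, for rotationally invariant regression [9, 17] and for certain random LCPs [2]. Theorem 2.1 is only an upper bound, but it holds at finite $n$ for arbitrary invariant monotone operators after a small regularization, and it resolves intervals of probability $\ell/n$. Its first step is a Kac–Rice computation, and its second is related to the averaging of determinants over signed permutations in [13].

We close with the limits of the result. The exponent 70 has not been optimized. With the stated parameters, Algorithm 3.1 is a complexity construction and not a practical solver, and we report no numerical experiments. Arithmetic is exact. For nonlinear $F$, the diagonal systems are nonlinear, and we count them without bounding their individual cost. Variables with two finite bounds are not treated. Finally, the theorems concern the path constructed here and make no assertion about the logarithmic central path.
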